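\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\ord}{ord}

\title[Random Toeplitz Matrices]{Random Toeplitz Matrices: A Nearly Polynomial Condition Number with Probability Tending to One}
\author{Claude}
\date{Autonomous unpublished manuscript}

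\begin{document}
\begin{abstract}
Let $\cT_n$ be the non--symmetric $n\times n$ Toeplitz matrix generated by independent copies of a real, non--constant random variable with a finite moment of some positive order. We prove that, with probability tending to one, its condition number is at most $n^{\ell(n)}$, where $\ell(n)=2^{7\log^* n}$ grows more slowly than every iterate of the logarithm. No density is assumed, so random signs are included. The same bound holds for Hankel matrices, after adding a deterministic real Toeplitz matrix of polynomial norm, and for the corner block $\cS_n$ of the inverse of a random circulant matrix. Manrique conjectured that $\cS_n$ is well conditioned; we obtain this with $\ell(n)$ in place of a constant exponent. The main step is an algebraic anti--concentration theorem for a random walk on lattices over $\C((z))$. It also shows that $A+\cT_n$ is invertible with probability tending to one, uniformly over all complex Toeplitz matrices $A$.
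\end{abstract}
\maketitle

\section{Introduction}

The condition number of an invertible matrix $A$ is the ratio
\[
\kappa(A)=\sigma_{\max}(A)/\smin(A)=\|A\|\,\|A^{-1}\|
\]
of its extreme singular values. Its logarithm is roughly the number of digits lost when a linear system with matrix $A$ is solved. A matrix with independent and identically distributed (i.i.d.) entries typically has a polynomial condition number, even when the entries are discrete; see Tao and Vu \cite{TV} and Rudelson and Vershynin \cite{RV}. Vershynin \cite{V} treats symmetric matrices. These proofs use the fact that each row brings about $n$ new random variables.

Each row of a Toeplitz matrix brings only one. Its largest singular value is nevertheless well understood, by the work of Meckes \cite{Mec} and of Sen and Vir\'ag \cite{SV}. Less is known about the smallest one. Pan, Svadlenka and Zhao \cite{PSZ} study inverses of Gaussian Toeplitz matrices, Onatski and Kargin \cite{OK} consider Gaussian rectangular ones, and Manrique \cite{M2} considers banded ones. For circulant matrices, whose eigenvalues are explicit, Barrera and Manrique \cite{BM} find the limit law of the condition number.

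Our starting point is the paper of Manrique \cite{M}. He embeds a random Toeplitz matrix $\cT_n$ in a circulant matrix $\cC_{2n}$, bounds the extreme singular values of $\cC_{2n}$, and reduces the conditioning of $\cT_n$ to that of an $n\times n$ block $\cS_n$ of $\cC_{2n}^{-1}$. On the basis of simulations, including Bernoulli and Rademacher entries, he conjectures that $\cS_n$ is well conditioned whenever the entries have a moment generating function \cite[Conjecture 1]{M}. For entries with a smooth density, a polynomial bound follows by averaging over one entry at a time; compare Lemma \ref{lem:wegner}. The difficulty lies in discrete entries, for which we know of no comparable bound in the literature.

We prove that $\kappa(\cT_n)$ and $\kappa(\cS_n)$ are at most $n^{\ell(n)}$ with probability tending to one, for every non--constant real entry distribution with a moment of positive order. Here $\ell(n)=2^{7\log^*n}$, and $\log^* n$ is the number of times the logarithm must be applied to $n$ to reach a value at most $1$.

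The proof has three parts. The first shows that deleting $(\log n)^{O(1)}$ columns leaves a polynomially conditioned matrix. An approximate kernel vector of such a matrix can be localized in frequency, and on localized vectors discrete entries act like continuous ones. The perturbation used for this comparison is inspired by noise shaping in sigma--delta quantization \cite{DD}. The second part reduces the number of deleted columns to a constant. It uses a bilinear identity between approximate kernel vectors and the rank argument for diagonally dominant matrices; see \cite{Alon}. It takes $O(\log^*n)$ steps, and this is the source of $\ell(n)$.

The third part deals with the last few columns. Exposing the corner entry can only give a constant failure probability, $1/2$ for signs, so another argument is required. We encode Hankel determinants by a random walk on lattices, as is done for continued fractions of points in self--similar sets \cite{SW}. We then show that the walk avoids the singular lattices with probability tending to one, uniformly over its non--singular starting points. The idea of letting two nearby trajectories separate along a unipotent direction comes from the exponential drift of Benoist and Quint \cite{BQ}. We use it with a maximum principle and a dimension count in place of ergodic theory. Uniformity in the starting point is what turns this algebraic statement into a bound on $\smin$.

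Section \ref{sec:main} states the results. Section \ref{sec:lat} introduces the walk, and Section \ref{sec:exact} proves the anti--concentration theorem. Section \ref{sec:rect} treats rectangular matrices. Sections \ref{sec:proof} and \ref{sec:S} prove the bounds for $\cT_n$ and $\cS_n$. Two auxiliary lemmas are proved in the appendices.

\section{Main results}\label{sec:main}

Throughout, $\xi$ is a real random variable which is not almost surely constant, $(\xi_j)_{j\in\Z}$ are independent copies of $\xi$, and
\[
\cT_n=(\xi_{j-i})_{0\le i,j<n},\qquad \ell(n)=2^{7\log^*n}.
\]
Reversing the order of the rows turns a Toeplitz matrix into a Hankel matrix with the same singular values. Thus the results on $\cT_n$ also hold for Hankel matrices.

\subsection{Non--symmetric Toeplitz matrices}

\begin{theorem}[Toeplitz: Minimum singular value and condition number]\label{thm:main}
Suppose $\E|\xi|^\alpha<\infty$ for some $\alpha>0$, and let $\beta,\delta>0$. There is a constant $C$, depending on $\beta$, $\delta$ and the law of $\xi$, such that for all large $n$ and every deterministic real Toeplitz matrix $A$ with $\|A\|\le n^\beta$,
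\[
\Prob\left(\smin(A+\cT_n)\le n^{-C\cdot 100^{\log^*n}}\right)\le\delta .
\]
Consequently, uniformly over such $A$, and in particular for $A=0$,
\[
\lim_{n\to\infty}\Prob\left(\kappa(A+\cT_n)\le n^{\ell(n)}\right)=1 .
\]
\end{theorem}

\subsection{The corner of an inverse circulant matrix}
Let $\cC_{2n}$ be the circulant matrix with first row $(\xi_0,\dots,\xi_{2n-1})$. When it is invertible, let $\cS_n$ be the lower right $n\times n$ block of its inverse.

\begin{theorem}[Corner block: Condition number]\label{thm:S}
Suppose $\E|\xi|^\alpha<\infty$ for some $\alpha>0$. With probability tending to one, $\cC_{2n}$ is invertible and $\kappa(\cS_n)\le n^{\ell(n)}$.
\end{theorem}

\subsection{Singularity of a Toeplitz matrix}
For exact singularity, neither a moment assumption nor a bound on $A$ is needed.

\begin{theorem}[Toeplitz: Uniform invertibility]\label{thm:inv}
With the supremum taken over all complex $n\times n$ Toeplitz matrices,
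\[
\lim_{n\to\infty}\ \sup_A\ \Prob\left(\det(A+\cT_n)=0\right)=0 .
\]
\end{theorem}

\begin{remark}
If ``well conditioned'' in \cite{M} is read as $\kappa\le n^{O(1)}$, then Theorem \ref{thm:S} falls short of the conjecture by the factor $\ell(n)$ in the exponent. We do not remove this factor. We also obtain no rate for the limits above, and we do not treat symmetric Toeplitz matrices.
\end{remark}

\section{From Toeplitz matrices to lattices}\label{sec:lat}

\subsection{Hankel form}
Reversing the rows of $A+\cT_n$ gives
\[
H=(a_{i+j})_{0\le i,j<n},
\]
where $a_0,\dots,a_{2n-2}$ are independent and each is a copy of $\xi$ plus a constant. We use two Bernoulli decompositions; compare \cite{AGKW}. After multiplication by a constant, $\xi$ has the law of $u+wx$, where $x\in\{0,1\}$ is independent of $(u,w)$, in either of the following ways.
\begin{itemize}
\item[(D1)] $\Prob(x=1)=1/2$, $w\in\{0\}\cup[1,W]$ for a constant $W$, and $\pi_0:=\Prob(w\ne0)>0$.
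\item[(D2)] $\Prob(x=1)=p\in(0,1)$, and $w>0$.
\end{itemize}
For (D1), choose two bounded intervals at distance at least $1$, each of probability at least $\pi_0/2$. With probability $\pi_0$, draw $u$ and $u+w$ from the law of $\xi$ conditioned on the left and the right interval. Otherwise put $w=0$ and draw $u$ from the remaining mass. For (D2), choose $t$ with $p=\Prob(\xi>t)\in(0,1)$, and condition on $\xi\le t$ and on $\xi>t$.

In both cases we write $a_j=b_j+w_jx_j$. Under the hypotheses of Theorem \ref{thm:main}, there is a constant $B\ge15$ such that, with probability $1-o(1)$,
\begin{equation}\label{eq:S}
\sum_j(|b_j|+w_j)\le S:=n^B .
\end{equation}
On this event, every Hankel matrix formed from consecutive $a_j$ has norm at most $S$.

\subsection{Lattices}
Let $\cO=\C[[z]]$ and $R=\C[z^{-1}]$. For $f\in\C((z))$, let $\ord f$ be its least exponent. The \emph{polar part} of $f$ consists of its terms with negative exponent. Put
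\[
U(f)=\begin{pmatrix}1&f\\0&1\end{pmatrix},\qquad
D=\begin{pmatrix}z&0\\0&z^{-1}\end{pmatrix},\qquad
\Gamma_k=\{g\in\SL_2(\cO):g\equiv I \bmod z^k\}.
\]
The groups $\Gamma_k$ are normal in $\SL_2(\cO)$, and
\begin{equation}\label{eq:conj}
D^{-s}gD^s=\begin{pmatrix}g_{11}&z^{-2s}g_{12}\\ z^{2s}g_{21}&g_{22}\end{pmatrix}.
\end{equation}

A \emph{lattice} is a set of row vectors $R^2g$ with $g\in\SL_2(\C((z)))$. It is \emph{singular} if it contains a non--zero vector of $(z\cO)^2$, and \emph{regular} otherwise. Right multiplication by $\SL_2(\cO)$ preserves these properties. By Birkhoff's factorization, every lattice is $R^2D^kY$ with $k\ge0$ and $Y\in\SL_2(\cO)$. Since $\SL_2(R)\cap\SL_2(\cO)=\SL_2(\C)$, a lattice is regular exactly when it equals $R^2Y$ with $Y\in\Gamma_1$, and this $Y$ is unique. We call it the \emph{matrix} of the lattice.

Let $Y\in\Gamma_1$, $F\in z\cO$ and $s\ge1$. The lattice $R^2YU(F)D^s$ is singular if and only if
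\begin{equation}\label{eq:sing}
(f_1,f_2)\,YU(F)\in z^{1-s}\cO\times z^{1+s}\cO
\end{equation}
for some non--zero $(f_1,f_2)\in R^2$. Necessarily $\ord f_i\ge1-s$, so this is a system of $2s$ linear equations in $2s$ unknowns. Its determinant $\Delta_s(Y,F)$ is an integer polynomial in the coefficients of $Y$ and $F$ modulo $z^{2s}$.

If $F=\sum c_iz^i$ and $i\ge1$, the coefficient of $z^i$ in $(\sum q_jz^{-j})F$ is $\sum c_{i+j}q_j$. Therefore
\begin{equation}\label{eq:hank}
\Delta_s(I,F)=0\iff\det(c_{i+j+1})_{0\le i,j<s}=0 .
\end{equation}

\subsection{The random walk}
Fix $p\in(0,1)$ and put $\bar p=\max(p,1-p)$. A \emph{system of length $M$} consists of a matrix $Y\in\Gamma_1$ and independent \emph{digits} $c_1,\dots,c_{2M}$. Each digit takes two distinct complex values, which may depend on its index, with probabilities $p$ and $1-p$. A \emph{word} is a choice of values for all the digits. We identify it with $F=\sum_{i=1}^{2M}c_iz^i$. The \emph{lag} of $c_i$ is $2M-i$.

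The position of the walk when $T$ steps remain is
\[
\Lambda_T=R^2\,Y\,U\Big(\sum_{i\le 2(M-T)}c_iz^i\Big)D^{M-T},\qquad T=M,M-1,\dots,0 .
\]
It is measurable with respect to the $\sigma$-field $\cF_T$ generated by the digits of lag at least $2T$. By \eqref{eq:conj},
\begin{equation}\label{eq:markov}
\Lambda_0=\Lambda_T\,U\Big(\sum_{i=1}^{2T}c_{2(M-T)+i}\,z^i\Big)D^T .
\end{equation}
If $\Lambda_T$ is regular, its matrix and the remaining digits form a system of length $T$.

\begin{theorem}[Lattice walk: Anti--concentration]\label{thm:walk}
Let $\theta_M$ be the supremum of $\Prob(\Lambda_0\text{ is singular})$ over all systems of length $M$. For fixed $p$, we have $\theta_M\to0$.
\end{theorem}

Theorem \ref{thm:inv} follows at once: use (D2), condition on the $b_j$ and $w_j$, and apply \eqref{eq:hank}, with an arbitrary last digit.

\section{Proof of Theorem \ref{thm:walk}}\label{sec:exact}

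\subsection{Regular times}
\begin{lemma}\label{lem:reg}
In a system of length $M$, each $\Lambda_T$ is singular with probability at most $\bar p$. For $0\le t_1\le t_2\le M$, all of $\Lambda_{t_1},\dots,\Lambda_{t_2}$ are singular with probability at most $\bar p^{\,t_2-t_1}/(1-\bar p)$.
\end{lemma}
\begin{proof}
Put $Y'=YU(F)$ and $e=\ord Y'_{12}\ge1$. The coefficient of $z^i$ in $Y'_{12}$ is $c_i$ plus a function of the earlier digits. Hence $\Prob(e>i)\le\bar p\,\Prob(e\ge i)$ for $i\le M$, and the event $\{e=i\}$ depends only on $c_1,\dots,c_i$.

If $e\le M$, the walk is regular after $e$ steps. Indeed, suppose that $(v_1,v_2)=(f_1,f_2)Y'$ satisfies \eqref{eq:sing} with $s=e$. Then $f_2=v_2Y'_{11}-v_1Y'_{12}\in z\cO$, so $f_2=0$. It follows that $f_1=v_2/Y'_{12}\in z\cO$, so $f_1=0$.

By induction on $s$, the walk is singular after $s$ steps with probability at most $\bar p\,\Prob(e<s)+\Prob(e>s)\le\bar p$. For the second claim, sum the bound $\Prob(e>i)\le\bar p^{\,i}$ over the possible last regular times before the given interval.
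\end{proof}

Call a lattice $\Lambda$ \emph{critical} if $\Lambda$ is singular and $\Lambda D^{-1}$ is regular. Thus $\Lambda_T$ is critical when it is singular and $\Lambda_{T+1}$ is regular. By \eqref{eq:conj}, criticality is unchanged by right multiplication by $\Gamma_2$ or by $U(\cO)$. Define
\[
\Phi=\operatorname{span}_\C\{z^{-1},z^{-2},z^{-3},z^{-4}\},\qquad
E_\varphi=\{\Lambda_0U(\varphi)\text{ is critical}\}\quad(\varphi\in\Phi).
\]
We call the direction $z^{-1}$ in $\Phi$ \emph{vertical}.

For $t\ge3$, let $q_t$ be the supremum of $\Prob(E_0)$ over systems of length at least $t$, and let $q_*=\lim q_t=\inf q_t$. Multiplying $\Lambda_0$ by $U(\varphi)$ amounts to translating the values of four digits. So $\Prob(E_\varphi)\le q_t$ for these systems and every $\varphi$. Lemma \ref{lem:reg} gives
\[
\theta_M\le\frac{\bar p^{\,s}}{1-\bar p}+s\,q_{M-s}\qquad(1\le s\le M-3).
\]
It therefore suffices to prove that $q_*=0$.

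\subsection{A maximum principle}
Let $\mathcal A\subset\Phi$ be finite. A system is \emph{$\eta$-extremal for $\mathcal A$} if $\Prob(E_\varphi)\ge q_*-\eta$ for all $\varphi\in\mathcal A$. The set $\mathcal A$ is \emph{$(t,\eta)$-attainable} if such a system of length at least $t$ exists.

Consider a system of length $M$ and integers $3\le t_1\le t_2\le M$. Let $\tau$ be the largest $T\in[t_1,t_2]$ for which $\Lambda_T$ is regular, and put
\begin{equation}\label{eq:Z}
Z=\sum_{\varphi\in\mathcal A}\big(q_{t_1}-\Prob(E_\varphi\mid\cF_\tau)\big).
\end{equation}
If there is no such $T$, put $Z=1$. Every term in \eqref{eq:Z} is non--negative. For an $\eta$-extremal system, Lemma \ref{lem:reg} gives
\begin{equation}\label{eq:EZ}
\E Z\le(|\mathcal A|+1)\Big(q_{t_1}-q_*+\eta+\frac{\bar p^{\,t_2-t_1}}{1-\bar p}\Big).
\end{equation}

\subsection{Doubling an attainable set}
\begin{proposition}[Doubling]\label{prop:double}
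For all $m\ge1$, $t\ge3$ and $\eta\in(0,1)$, there are $t'\ge3$ and $\eta'\in(0,1)$ with the following property. If $|\mathcal A|\le m$ and $\mathcal A$ is $(t',\eta')$-attainable, then there are $\psi,\psi'\in\Phi$, with $\psi-\psi'$ non--zero and vertical, such that both
\[
\mathcal A\cup(\mathcal A+\psi)\qquad\text{and}\qquad\mathcal A\cup(\mathcal A+\psi')
\]
are $(t,\eta)$-attainable.
\end{proposition}

\begin{proof}
Call $\mathcal A$ \emph{stuck} if $|\mathcal A|\le m$ and no such $\psi,\psi'$ exist. Suppose that for all $t',\eta'$ some stuck set is $(t',\eta')$-attainable. We show that trajectories associated with a stuck set cannot merge, and then that this is impossible for reasons of dimension.

\smallskip\noindent{\bf Step 1: Good words.}
Put $c=(1-\bar p)/4$ and $\eta_1=(1-\bar p)^4\eta/3$. By \eqref{eq:EZ}, we can fix $t_2\ge t_1\ge t$ and $\eta_0>0$ such that $\E Z\le c\eta_1$ for every $\eta_0$-extremal system of length at least $t_2$, whenever $|\mathcal A|\le m$.

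A word is \emph{good} for a system if, along this word, $\E(Z\mid c_1,\dots,c_i)\le\eta_1$ for all $i\geq 0$. In an $\eta_0$-extremal system, good words have probability at least $1-c$, by Doob's maximal inequality. Put $T_0=t_2+10$.

\smallskip\noindent{\bf Step 2: Good trajectories do not merge.}
Fix a stuck set $\mathcal A$. Consider two systems of length $M$ with the same digit laws and with matrices $Y,Y'$. Let $F,F'$ be good words for the respective systems, which agree after the first $2h$ digits. Let $T_0\le T\le M-h$, and assume $k:=2M-4h-4\ge1$. We claim that if $\Lambda_T$ and $\Lambda'_T$ are regular and their matrices agree modulo $z^{2T-4}$, then
\begin{equation}\label{eq:sep}
YU(F)\equiv Y'U(F')\pmod{z^k}.
\end{equation}

By \eqref{eq:conj} and \eqref{eq:markov}, we have $\Lambda'_0=\Lambda_0g$, where
\[
\ord g_{12}\ge-4,\qquad g_{11}\equiv g_{22}\equiv1\bmod z^{2T-4},\qquad\ord g_{21}\ge4T-4 .
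\]
Put $a=\ord(g_{11}-g_{22})$ and $b=\ord g_{21}$. Let $j$ be the least integer with $j>a$ or $2j>b$, with $j=\infty$ allowed. Then
\[
j\ge2T-3,\qquad a\ge j-1,\qquad b\ge2j-2 .
\]

Suppose first that $j\ge2(M-h)-1$. The off--diagonal entries of $D^MgD^{-M}$ then have order at least $k$. The identity
\[
g_{11}^2=1+g_{12}g_{21}+g_{11}(g_{11}-g_{22})
\]
shows that its diagonal entries are $1$ modulo $z^k$, because $g_{11}+1$ is a unit. Thus $D^MgD^{-M}\in\Gamma_k$. Since $R^2Y'U(F')=R^2YU(F)D^MgD^{-M}$, uniqueness of the matrix of a regular lattice gives \eqref{eq:sep}.

Now suppose that $j\le2(M-h)-2$. We show that $\mathcal A$ is not stuck. The digits of lag at most $j+1$ are common to both words. Change them in any way, identically in the two words. The final lattices are multiplied by $U(X)$, where $X=\sum_{l=0}^{j+1}X_lz^{-l}$ and $X_l$ is the change in the digit of lag $l$. The new final lattices differ by
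\[
g_X=U(-X)gU(X)=\begin{pmatrix}g_{11}-g_{21}X&\Psi(X)\\ g_{21}&g_{22}+g_{21}X\end{pmatrix},
\]
where
\[
\Psi(X)=g_{12}+(g_{11}-g_{22})X-g_{21}X^2 .
\]
We have $\ord\Psi(X)\ge-4$, so the polar part $\psi$ of $\Psi(X)$ lies in $\Phi$. Moreover,
\begin{equation}\label{eq:drift}
\Psi(X+xz^{-l})-\Psi(X)=xz^{-l}\big(g_{11}-g_{22}-g_{21}(2X+xz^{-l})\big).
\end{equation}
This has order at least $j-3-l$. Hence $\psi$ depends only on the four digits of lags $j-2,\dots,j+1$.

There are two choices of these four digits for which the values of $\psi$ differ by a non--zero vertical vector.
\begin{itemize}
\item If $b\ge2j$, then $a=j-1$. Compare making no change with changing only the digit of lag $j$.
\item If $b\in\{2j-2,2j-1\}$, compare changing only the digit of lag $j+1$ with changing also the digit of lag $l=b-j$. The last factor in \eqref{eq:drift} then has order exactly $b-j-1$.
\end{itemize}
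In both cases \eqref{eq:drift} has order exactly $-1$.

Fix either choice, and let the digits of smaller lag be random. The diagonal entries of $g_X$ are $1$ modulo $z^{2T-6}$, so $g_X\in U(\Psi(X))\Gamma_{2T-10}$. For $\varphi\in\Phi$ we have $U(-\varphi)\Gamma_{2T-10}U(\varphi)\subset\Gamma_2$. Consequently $E_\varphi$ occurs in the second system exactly when $E_{\varphi+\psi}$ occurs in the first.

Also $D^sg_XD^{-s}\in\SL_2(\cO)$ for $t_1\le s\le t_2$. So the two walks have the same regular times in this range, and the same $\tau$. All the digits that we have fixed have lag at least $j-2\ge2t_2$, so they are known at time $\tau$.

Let $Z,Z'$ be the variables \eqref{eq:Z} of the two systems. The original words were good, and we have prescribed only four further digits. Thus the conditional expectation of $Z+Z'$ is at most $2(1-\bar p)^{-4}\eta_1<\eta$. Choose a continuation with $Z+Z'<\eta$. Then $\tau$ exists, and the first walk restarted at time $\tau\ge t$ is $\eta$-extremal for $\mathcal A\cup(\mathcal A+\psi)$. This holds for both choices of the four digits, so $\mathcal A$ is not stuck. The claim is proved.

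\smallskip\noindent{\bf Step 3: Extremal matrices have bounded dimension.}
Let $J_M$ be the algebraic group $\Gamma_1/\Gamma_{2M-4}$. Given a stuck set and the digit laws, let $G_M(\eta')\subset J_M$ be the image of the set of matrices $Y$ for which the system of length $M$ is $\eta'$-extremal.

For each word, the regularity of each $\Lambda_T$ and the occurrence of each $E_\varphi$, $\varphi\in\mathcal A$, are decided by the vanishing of determinants $\Delta_s$ with $s\le M$. Say that two matrices are in the same \emph{class} if the same determinants vanish. There are finitely many classes, and each is a constructible subset of $\Gamma_1/\Gamma_{2M}$. Extremality, regular times, goodness of words, and the conditional probabilities of the $E_\varphi$ depend only on the class.

It follows that $G_M(\eta')$ is constructible. For fixed $M$ and $m$, it belongs to one of finitely many constructible families, parametrized by $\mathcal A$ and the values of the digits. So its closure has at most $N(M,m)$ irreducible components, for some number $N(M,m)$.

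Fix a word for which $\Lambda_T$ is regular on a given class, where $T\ge T_0$. The matrix of $\Lambda_T$ is found by solving a linear system. By \eqref{eq:conj}, its image in $J_T$ depends only on the image of $Y$ in $J_M$. We thus obtain a constructible map from the image of the class in $J_M$ to $J_T$. If the word is good, this map is injective, by Step 2 with $h=0$. It therefore preserves dimension.

Let $d(T,\eta')$ be the supremum of $\dim G_M(\eta')$ over $M\ge T$, stuck sets and digit laws. By our assumption, $d(T,\eta')\ge0$. Every $\eta_0$-extremal class with $M\ge T_0$ has a good word for which $\Lambda_{T_0}$ is regular, since $1-\bar p-c>0$. Hence $d(T_0,\eta_0)\le\dim J_{T_0}$.

The number $d(T,\eta')$ cannot increase when $T$ increases or $\eta'$ decreases. So there are $d\ge0$, $T_*\ge T_0$ and $0<\eta_*\le\eta_0$ such that
\[
d(T,\eta')=d\qquad\text{for all }T\ge T_*,\quad 0<\eta'\le\eta_* .
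\]

\smallskip\noindent{\bf Step 4: The contradiction.}
Apply \eqref{eq:EZ} again, now with the times $\lfloor T_*/2\rfloor$ and $T_*$, and use Markov's inequality. After enlarging $T_*$, we can choose $\eta_2\le\eta_*$ with the following property. In every $\eta_2$-extremal system of length at least $T_*$, the probability that $\Lambda_{T_*}$ is regular but the restarted system is not $\eta_*$-extremal is at most $c$.

Call a word \emph{admissible} if it is good, $\Lambda_{T_*}$ is regular, and the restarted system is $\eta_*$-extremal. Admissible words have probability at least $1-\bar p-2c\ge c$.

Put $N=N(T_*,m)$, and choose $h$ with $\bar p^{\,2h-d}<c/N$. Choose $M\ge T_*+4h+4$, a stuck set and digit laws with $\dim G_M(\eta_2)=d$. The image of some $\eta_2$-extremal class contains an irreducible locally closed set $V\subset J_M$ of dimension $d$. By averaging, fix the digits after the first $2h$ so that the admissible words have conditional probability at least $c$.

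Each of these words maps $V$ injectively into $G_{T_*}(\eta_*)$, which has dimension at most $d$. Its image therefore contains a dense open subset of a $d$-dimensional component of the closure of $G_{T_*}(\eta_*)$. The same component occurs for a set $\Omega$ of words of conditional probability at least $c/N$.

Fix $F'\in\Omega$, and let $F\in\Omega$. The images of $V$ under $F$ and $F'$ meet in a set of dimension $d$. So for $Y$ in a dense subset of $V$, there is $Y'\in V$ to which Step 2 applies with $T=T_*$. Let $\overline V$ be the closure of the image of $V$ in $\Gamma_1/\Gamma_k$, where $k=2M-4h-4$. By \eqref{eq:sep},
\[
\overline V\,U(F-F')\subset\overline V\qquad(F\in\Omega).
\]

The set of $f\in\operatorname{span}\{z,\dots,z^{2h}\}$ with $\overline VU(f)\subset\overline V$ is Zariski closed and closed under addition. In characteristic zero it therefore contains the linear span of the differences $F-F'$. Since $k>2h$, this span acts freely on $\overline V$, so its dimension is at most $d$.

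Thus $\Omega$ lies in an affine space on which at most $d$ of the first $2h$ digits determine the others. Its conditional probability is at most $\bar p^{\,2h-d}<c/N$, a contradiction.
\end{proof}

\subsection{End of the proof}
We need the following estimate, which is proved in Appendix \ref{app:LO}.

\begin{lemma}[Littlewood--Offord estimate]\label{lem:LO}
Suppose $\psi_1,\dots,\psi_{4r}\in\Phi$ form $r$ groups of four, and the span of each group contains $z^{-1}$. For any lattice $\Lambda$, the proportion of $\epsilon\in\{0,1\}^{4r}$ for which $\Lambda U(\sum\epsilon_i\psi_i)$ is critical tends to zero as $r\to\infty$, uniformly in $\Lambda$ and the $\psi_i$.
\end{lemma}

Suppose $q_*>0$, and fix $r$. The set $\{0\}$ is $(t,\eta)$-attainable for all $t$ and $\eta$. Apply Proposition \ref{prop:double} to it $4r$ times, with the parameters chosen backwards from $(3,q_*/2)$. We obtain $\psi_1,\dots,\psi_{4r}$ and one system such that
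\[
\Prob(E_\varphi)\ge q_*/2\qquad\text{for every }\varphi=\sum\epsilon_i\psi_i,\quad\epsilon\in\{0,1\}^{4r}.
\]

Each application offers two vectors with a non--zero vertical difference. If the vectors chosen so far in the current group of four do not span $z^{-1}$, one of the two lies outside their span, and we choose it. As $\dim\Phi=4$, the span of each group contains $z^{-1}$.

Averaging over $\epsilon$, some value of $\Lambda_0$ makes the proportion in Lemma \ref{lem:LO} at least $q_*/2$. This is impossible for large $r$. Hence $q_*=0$, and Theorem \ref{thm:walk} is proved.\hfill$\Box$

\section{Rectangular Hankel matrices}\label{sec:rect}

In this section we assume the hypotheses of Theorem \ref{thm:main} and use (D1). The integer $n$ is large, $m=\lceil\log n\rceil$, and $n/2\le r\le n$. Let $H_{r,k}$ be an $r\times(r-k)$ Hankel matrix formed from consecutive $a_j$. We renumber its entries from zero when convenient. Vectors $y$ are identified with polynomials $\sum y_jz^j$, and $(yy')_j$ denotes a coefficient of a product. The constants $c,C$ may depend on the law of $\xi$.

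\subsection{Deleting polylogarithmically many columns}
Write $(\nabla V)_j=V_j-V_{j-1}$. The next lemma is proved in Appendix \ref{app:smooth}.

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $N\le2n$ and let $w_1,\dots,w_N\in\{0\}\cup[1,W]$ be deterministic, with no run of $m^2$ zeros. Let $x_1,\dots,x_N$ be independent and uniform on $\{0,1\}$. There is a random sequence $(V_j)_{j\in\Z}$, independent of $x$, with $|V_j|\le2m^{45m}$, such that $X=(w_jx_j+(\nabla^mV)_j)_{1\le j\le N}$ satisfies
\begin{equation}\label{eq:TV}
d_{\mathrm{TV}}(X,X+te_j)\le C|t|+n^{-10}
\end{equation}
for every coordinate vector $e_j$ and all $|t|\le1$.
\end{lemma}

Property \eqref{eq:TV} is enough for an averaging argument in the spirit of Wegner \cite{Weg}.

\begin{lemma}\label{lem:wegner}
Let $H(X)$ be a square Hankel matrix of size at most $n$, generated by a real random vector $X$ satisfying \eqref{eq:TV}. Then $\Prob(\smin(H(X))\le n^{-14})\le Cn^{-4}$.
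\end{lemma}
\begin{proof}
Put $\eta=n^{-14}$ and $G=(H(X)-\mathrm i\eta)^{-1}$. The matrix $H(X)$ is real and symmetric. Suppose it has a real unit eigenvector $y$ with eigenvalue $|\lambda|\le\eta$. Then
\[
y^T(\partial_jG)y=-(\lambda-\mathrm i\eta)^{-2}(y^2)_j .
\]
By Parseval's identity, $\sum_j(y^2)_j^2\ge1$. So for some $j$, the vector $X$ lies in the set
\[
B_j=\{\|\partial_jG\|\ge(3\eta^2\sqrt n)^{-1}\}.
\]

On a line parallel to $e_j$, the real and imaginary parts of each entry of $G$ are rational functions of degree at most $2n$, bounded by $1/\eta$. Each has total variation at most $4n/\eta$. Thus $\int\|\partial_jG\|\le8n^3/\eta$ along the line, and the line meets $B_j$ in a set of length at most $24n^{7/2}\eta$.

Averaging \eqref{eq:TV} over $t\in[0,n^{-5}]$ gives $\Prob(X\in B_j)\le Cn^{-5}$. Now sum over $j$.
\end{proof}

\begin{proposition}\label{prop:polylog}
For $K_0=2m^{141}$, we have $\Prob(\smin(H_{r,K_0})\le n^{-15})=o(1)$.
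\end{proposition}
\begin{proof}
Put $Q=m^{47}$, so that $K_0=2Q^3$. With probability $1-o(1)$, the sequence $(w_j)$ does not vanish on any arithmetic progression of length $m^2$ and difference at most $Q$. Condition on such a sequence and on $(b_j)$.

For each $1\le d\le Q$, apply Lemma \ref{lem:smooth} independently to the residue classes modulo $d$. This gives a sequence $V$, bounded by $2m^{45m}$, and a perturbation
\[
e^{(d)}_j=\sum_{l=0}^m(-1)^l\binom ml V_{j-dl},
\]
such that $a+e^{(d)}$ satisfies \eqref{eq:TV}. Let $H(\cdot)$ denote square Hankel matrices of size $r-Q^3$. By Lemma \ref{lem:wegner}, with probability $1-o(1)$,
\begin{equation}\label{eq:alld}
\smin\big(H(a+e^{(d)})\big)>n^{-14}\qquad\text{for all }d\le Q .
\end{equation}

Suppose that $\|H_{r,K_0}y\|\le n^{-15}$ for a unit vector $y$. By Dirichlet's approximation theorem, the sets $\{|1-z^d|\le2\pi/Q\}$, $d\le Q$, cover the unit circle. One of them carries at least $1/Q$ of the mass of $|y|^2$. For that $d$, put
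\[
v(z)=\Big(\frac{1+z^d}{2}\Big)^{Q^2}y(z).
\]
Then $\deg v<r-Q^3$ and $\|v\|^2\ge e^{-20}/Q$. The vector $H(a)v$ is a convex combination of segments of $H_{r,K_0}y$, so its norm is at most $n^{-15}$.

The $i$th entry of $H(e^{(d)})v$ is $\sum_lV_{i+l}f_l$, where $f=(1-z^{-d})^mv$. On the unit circle,
\[
|f|\le|y|\,\sup_{t\ge0}t^me^{-Q^2t^2/8}\le(2\sqrt m/Q)^m|y| .
\]
Hence $\|H(e^{(d)})v\|\le4n\,m^{45m}(2\sqrt m/Q)^m\le n^{-15}$. It follows that $\smin(H(a+e^{(d)}))\le2e^{10}\sqrt Q\,n^{-15}$, so \eqref{eq:alld} fails.
\end{proof}

\subsection{Deleting fewer columns}
\begin{proposition}\label{prop:step}
Let $2\le k<K\le n/10$ and $0<\varepsilon\le1/S$. Let $H_{r,K}$ be obtained from $H_{r,k}$ by deleting its first $K-k$ columns, and put
\[
g=\left\lceil\frac{K\log(200WK^2)}{\log(1/\varepsilon)}\right\rceil .
\]
Then
\[
\Prob\big(\|H_{r,k}\|\le S,\ \smin(H_{r,K})\ge\varepsilon,\ \smin(H_{r,k})\le\varepsilon^{10}\big)\le81K^2(1-\pi_0/2)^{k/g}.
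\]
\end{proposition}
\begin{proof}
On this event choose a real unit vector $y$ with $\|H_{r,k}y\|\le\varepsilon^{10}$. The first two conditions force its first $K-k$ coordinates to have norm at least $\varepsilon^2/3$. Put
\[
\rho=\varepsilon^{1/K},\qquad N_y=\|y(\rho z)\|\ge\varepsilon^4,\qquad f(z)=y(\rho z)/N_y .
\]
We have $\|f\|=1$, hence $\sum_J(f^2)_J^2\ge1$. Also $|(f^2)_J|\le\rho^J\varepsilon^{-8}\le\varepsilon$ for $J\ge9K$. So there is $J<9K$ with
\begin{equation}\label{eq:diag}
|(f^2)_J|\ge\frac1{5\sqrt K}.
\end{equation}

Fix $J$. Let $I$ be the set of indices $t\in[J,J+k]$ with $t\equiv J\pmod g$ and $w_t\ne0$. Condition on everything except $(x_t)_{t\in I}$. We show that at most $9K$ values of $(x_t)_{t\in I}$ admit a vector $y$ as above satisfying \eqref{eq:diag}.

Take two distinct such values, with sequences $a,a'$ and vectors $y,y'$. For $0\le i\le k$,
\[
\sum_ta_t(yy')_{t-i}=\sum_ly'_l\,(H_{r,k}y)_{i+l}.
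\]
The same identity holds with the two sequences exchanged. Therefore
\[
\Big|\sum_t(a_t-a'_t)(yy')_{t-i}\Big|\le2\varepsilon^{10}.
\]
Let $s$ be the largest index with $a_s\ne a'_s$, and take $i=s-J$. Multiplying by $\rho^J/(N_yN_{y'})$ gives
\[
\Big|\sum_t(a_t-a'_t)\rho^{s-t}(ff')_{t-i}\Big|\le2\varepsilon^2 .
\]
Here $|a_s-a'_s|\ge1$, the other differences are at most $W$, and all coefficients of $ff'$ are at most $1$ in absolute value. Thus
\[
|(ff')_J|\le2\varepsilon^2+\frac{W\rho^g}{1-\rho^g}\le\frac1{50K^2}.
\]

If there were $9K+1$ such values, the matrix of the numbers $(ff')_J$ would be strictly diagonally dominant, by \eqref{eq:diag}. This is impossible, since the bilinear form $(ff')_J$ has rank at most $J+1\le9K$.

The probability for a fixed $J$ is therefore at most $9K\,\E2^{-|I|}\le9K(1-\pi_0/2)^{k/g}$. Sum over $J$.
\end{proof}

\begin{corollary}\label{cor:rect}
There is a constant $K_1$ such that the following holds. Let $K_1\le K_*\le m^{1/4}$, and let $j$ be such that the $j$th iterated logarithm of $n$ is at most $K_*$. Then
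\[
\Prob\big(\smin(H_{r,K_*})\le S^{-10^{600+2j}}\big)\le Ce^{-cK_*}+o(1).
\]
\end{corollary}
\begin{proof}
We work on the event \eqref{eq:S}, with matrices obtained by deleting initial columns of $H_{r,K_*}$. Start from Proposition \ref{prop:polylog}, with $K=K_0$ and $\varepsilon=1/S$. Apply Proposition \ref{prop:step} repeatedly, replacing $(K,\varepsilon)$ by $(k,\varepsilon^{10})$ each time.

While $K>m^{1/2}$, take $k=\lceil K/m^{1/4}\rceil$. Then $k/g\ge cm^{1/4}$. There are at most $600$ such steps, and each fails with probability $o(1)$.

Afterwards $g=1$. Take $k=\max(K_*,\lceil C_0\log K\rceil)$, with $C_0$ so large that the step fails with probability at most $81e^{-ck}$. If $K_1$ is large, then $k<K$ whenever $K>K_*$, and two steps reduce $K$ to at most $\max(K_*,\log K)$. We reach $K_*$ in at most $2j$ further steps. Their failure probabilities sum to at most $Ce^{-cK_*}$.
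\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

For $s\ge0$, let $H[s,d]$ be the matrix $(a_{i+j})$ with $s\le i\le2n-1-d$ and $0\le j<d$. It is formed from $a_s,\dots,a_{2n-2}$. Its \emph{excess}, the number of rows minus the number of columns, is $2n-s-2d$. The matrices $H^{(t)}=H[2t,n-t]$ are the trailing principal submatrices of $H$.

The next two lemmas are proved by contradiction, using Robinson's asymptotic field \cite{Rob}. Take a sequence of counterexamples with parameters $\varepsilon\le1/2$, and a non--principal ultrafilter on its index set. A sequence of numbers is \emph{moderate} if, along the ultrafilter, it is bounded by $\varepsilon^{-C}$ for some $C$. It is \emph{negligible} if it is bounded by $\varepsilon^C$ for every $C$. For vectors and matrices we apply these words to the norm. Moderate numbers modulo negligible numbers form a field of characteristic zero. Any quantity ranging over a fixed finite set may be taken to be constant.

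The first lemma is an approximate form of the argument behind the Berlekamp--Massey algorithm \cite{Mas}.

\begin{lemma}[A well conditioned submatrix]\label{lem:look}
Fix $K\ge2$ and $t_0\ge2K^2$. There is $C_1$ such that the following holds for $n>t_0+3K^2$ and $\varepsilon\le1/2$. Suppose $\sum|a_j|\le1/\varepsilon$, and $\smin(H[s,d])\ge\varepsilon$ whenever the excess is $K$ and $|s-2t_0|\le3K^2$. Then $\smin(H^{(t)})\ge\varepsilon^{C_1}$ for some $t\in[t_0-K^2,t_0]$.
\end{lemma}
\begin{proof}
Otherwise, along a sequence of counterexamples, each of these $H^{(t)}$ sends some unit vector to a negligible vector. Start with $t=t_0$ and such a vector $y$.

If $y_0,\dots,y_{K-1}$ were all negligible, deleting them would contradict the hypothesis on $H[2t+K,n-t-K]$. So $y$ has a first non--negligible coordinate $y_J$, with $J<K$. Put
\[
q=(y_J,y_{J+1},\dots)\in\R^{n-t-J},\qquad e_i=\sum_ja_{i+j}q_j .
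\]
The vector $(e_i)_{i\ge2t+J}$ is negligible. By the hypothesis, $(e_i)_{i\ge2t+2J-K}$ is not. So the last non--negligible coordinate of $e$ has index
\[
i_0=2t+2J-1-k,\qquad J\le k<K .
\]

Put $t'=t+J-k-1\in[t-K,t-1]$, and let $y'$ be a unit vector with $H^{(t')}y'$ negligible. For $2t'=i_0-k-1\le i\le i_0$, the number
\[
\sum_ly'_le_{i+l}=\sum_jq_j\sum_la_{i+j+l}y'_l
\]
is negligible. Taking $i=i_0,i_0-1,\dots$ in turn shows that $y'_0,\dots,y'_{k+1}$ are negligible.

Thus passing from $t$ to $t'$ increases $J$ by at least $2$ and decreases $t$ by at most $K$. Within $K$ repetitions this contradicts $J<K$.
\end{proof}

\begin{lemma}[From singularity to small singular values]\label{lem:transfer}
Fix $t\ge1$ and $p\in(0,1)$. There is $C_2$ such that the following holds for $n>t$ and $\varepsilon\le1/2$. Let $a_j$ be deterministic for $j\ge2t-1$. For $j\le2t-2$, let $a_j=b_j+w_jx_j$, where $b_j$ and $w_j\ge\varepsilon$ are deterministic and the $x_j$ are independent Bernoulli variables with parameter $p$. If $\sum|a_j|\le1/\varepsilon$ always, and $\smin(H^{(t)})\ge\varepsilon$, then
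\[
\Prob\big(\smin(H)\le\varepsilon^{C_2}\big)\le\theta_t .
\]
\end{lemma}
\begin{proof}
Otherwise there are a sequence of counterexamples and a fixed set $\Omega\subset\{0,1\}^{2t-1}$, of probability greater than $\theta_t$, such that $\smin(H)$ is negligible for each $x\in\Omega$.

Reverse the sequence by putting $c_i=a_{2n-1-i}$ for $1\le i\le2n-1$, and let $d=n-t$. The matrix $\widetilde H=(c_{i+j+1})_{0\le i,j<n}$ has the same singular values as $H$. Its leading $d\times d$ block has a moderate inverse. Write
\[
\sum c_iz^i=F_0+z^{2d}F,\qquad F_0=\sum_{i\le2d}c_iz^i,
\]
so that $F_0$ is deterministic. Let $[f]_+$ denote the part of $f$ with positive exponents.

By \eqref{eq:hank}, the lattice $R^2U(F_0)D^d$ is regular. Let $Y$ be its matrix. The rows of $Y$ are the vectors $(z^dq,z^{-d}[qF_0]_+)\in\cO^2$, with $q\in R$, whose values at zero are $(1,0)$ and $(0,1)$. Each is found by solving a linear system with the leading block of $\widetilde H$. So the coefficients of $Y$ are real and moderate.

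Let $x\in\Omega$. By the block inversion formula, the Schur complement of the leading block has a negligible singular value. Hence there is a moderate $q\in\R^n$ whose last $t$ coordinates form a unit vector, such that $\widetilde Hq$ is negligible and vanishes in its first $d$ coordinates. Regard $q$ as $\sum q_jz^{-j}$. Then
\[
(v_1,v_2)=\big(z^dq,\ z^{-d}[q(F_0+z^{2d}F)]_+\big)\in R^2YU(F).
\]
We have $v_1\in z^{1-t}\cO$, and its coefficients of $z^{1-t},\dots,z^0$ form a unit vector. We have $v_2\in z\cO$, and its coefficients of $z,\dots,z^t$ are negligible. The vector $(v_1,v_2)(YU(F))^{-1}\in R^2$ has moderate coefficients and order at least $1-t$.

Reduce all coefficients modulo negligible numbers. We obtain a non--zero solution of \eqref{eq:sing} with $s=t$. Thus $\Delta_t(Y,F)$ reduces to zero for every $x\in\Omega$.

These determinants involve only $Y$ modulo $z^{2t}$ and the numbers $b_j,w_j$ with $j\le2t-2$. Their reductions generate a finitely generated field of characteristic zero, which embeds in $\C$. The $w_j$ remain non--zero, and the truncated matrix lifts to $\Gamma_1$. After adding an arbitrary last digit, we obtain a system of length $t$ whose final lattice is singular with probability greater than $\theta_t$. This contradicts the definition of $\theta_t$.
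\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:main}.}
Choose $K\ge K_1$ with $7K^2Ce^{-cK}\le\delta/3$, where $C,c$ are the constants of Corollary \ref{cor:rect}. By Theorem \ref{thm:walk}, choose $t_0\ge2K^2$ with
\[
\sum_{t=t_0-K^2}^{t_0}\theta_t\le\delta/3 .
\]
Put $\varepsilon=S^{-10^{600+2\log^*n}}$. The hypothesis of Lemma \ref{lem:look} involves at most $7K^2$ matrices, each with between $n/2$ and $n$ rows. By \eqref{eq:S} and Corollary \ref{cor:rect}, it holds with probability at least $1-\delta/3-o(1)$. In that case $\smin(H^{(t)})\ge\varepsilon^{C_1}$ for some $t\in[t_0-K^2,t_0]$. We may assume $C_1\ge1$.

Now use (D2). With probability $1-o(1)$, \eqref{eq:S} holds and $w_j\ge1/n$ for all $j\le2t_0$. For each $t$ in the above range, condition on everything except $x_0,\dots,x_{2t-2}$. Lemma \ref{lem:transfer} gives
\[
\Prob\big(\smin(H^{(t)})\ge\varepsilon^{C_1},\ \smin(H)\le\varepsilon^{C_1C_2}\big)\le\theta_t+o(1),
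\]
where $C_2$ is the largest of the finitely many constants involved. Summing over $t$,
\[
\Prob\big(\smin(H)\le\varepsilon^{C_1C_2}\big)\le2\delta/3+o(1).
\]
This proves the first assertion.

For the second, $\|H\|\le n^B$ with probability $1-o(1)$. For every fixed $C$, we have $B+C\cdot100^{\log^*n}\le\ell(n)$ when $n$ is large. Since $\delta$ is arbitrary, the limit follows.\hfill$\Box$

\section{Condition number of the corner block}\label{sec:S}

\noindent{\bf Proof of Theorem \ref{thm:S}.}
We use the following consequence of \cite[Theorem 2.8]{M}. If
\[
\sup_u\Prob(|\xi-u|\le1)\le1-q\qquad\text{and}\qquad\Prob(|\xi|>M)\le q/2
\]
for some $q\in(0,1)$ and $M>0$, then $\Prob(\smin(\cC_{2n})\le n^{-1})\to0$. A sufficiently large multiple of any non--constant $\xi$ satisfies this hypothesis, and scaling does not affect condition numbers.

Write
\[
\cC_{2n}=\begin{pmatrix}\cT&\mathcal B\\ \mathcal B&\cT\end{pmatrix},
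\]
where $\cT$ has the law of $\cT_n$. If $\cC_{2n}$ and $\cT$ are invertible, then $\cS_n^{-1}=\cT-\mathcal B\cT^{-1}\mathcal B$. Therefore
\[
\kappa(\cS_n)\le\|\cC_{2n}^{-1}\|\big(\|\cC_{2n}\|+\|\cC_{2n}\|^2\|\cT^{-1}\|\big).
\]
With probability $1-o(1)$, both $\|\cC_{2n}\|$ and $\|\cC_{2n}^{-1}\|$ are at most a fixed power of $n$. The first assertion of Theorem \ref{thm:main}, with $\delta$ arbitrary, completes the proof.\hfill$\Box$

\appendix

\section{Proof of Lemma \ref{lem:smooth}}\label{app:smooth}

We place a continuous random vector at non--positive indices, where it does not affect $X$, and pass its smoothness from one block of indices to the next. In this appendix, $\|\cdot\|$ is the total variation norm of a signed measure. Put
\[
L=m^9,\qquad\vartheta=1/W,\qquad\rho=\vartheta/(32m),
\]
and extend the sequence by $w_j=1$ for $j>N$. For $i\ge-1$, block $i$ is $\{iL+1,\dots,(i+1)L\}$.

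Choose $m$ points of $\{1,\dots,L\}$ which maximize the modulus of the Vandermonde determinant. Their translates are the \emph{nodes} of each block. By maximality, the associated Lagrange polynomials $l_1,\dots,l_m$ are bounded by $1$ on the block. They are bounded by $(2L)^{m-1}$ on the next block.

We use the following measures on sequences.
\begin{itemize}
\item For $i\ge0$, $\mu_i$ is the law of $(w_jx_j)$ restricted to block $i$.
\item $\gamma_i$ is the law of $\nabla^mV^{(i)}$. Here $V^{(i)}$ has independent coordinates, uniform on $[-L^{5m},L^{5m}]$, on blocks $i$ and $i+1$, and vanishes elsewhere.
\item Fix a smooth even $\chi:\R\to[0,1]$ which equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. The signed measures $\kappa_i$ and $\widetilde\kappa_i$ have Fourier transforms $\prod\chi(P_j/\rho)$ and $\prod\chi(P_j/(2\rho))$, where $j$ runs over the nodes of block $i$.
\end{itemize}
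Note that $\kappa_i*\widetilde\kappa_i=\kappa_i$.

\smallskip\noindent{\bf Step 1: Two adjacent blocks.}
Let $\lambda_i=\widetilde\kappa_i*\mu_{i+1}*(\delta_0-\kappa_{i+1})$. We claim that
\begin{equation}\label{eq:local}
\|\lambda_i*\gamma_i\|\le3L^{-m}.
\end{equation}
Translate the two blocks to $\{1,\dots,2L\}$. From the product structure, $\int(1+\|v\|_1)\,d|\lambda_i|(v)\le C^m$.

For $v\in\R^{2L}$, let $\pi v$ be the vector supported on the nodes of the first block, with coordinates $\sum_jv_jl_a(j)$, $1\le a\le m$. Both $\|\pi v\|_1$ and $\|v-\pi v\|_1$ are at most $(2L)^m\|v\|_1$. The vector $v-\pi v$ annihilates all polynomials of degree less than $m$. Taking partial sums $m$ times, we get $v-\pi v=\nabla^mu$, with $u$ supported on the two blocks and $\|u\|_1\le(2L)^{2m}\|v\|_1$. Hence
\begin{equation}\label{eq:proj}
\|\delta_v*\gamma_i-\delta_{\pi v}*\gamma_i\|\le(2L)^{2m}L^{-5m}\|v\|_1 .
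\end{equation}
It therefore suffices to prove that the image measure $\pi\lambda_i$ has norm at most $2L^{-m}$.

Its Fourier transform at $\zeta\in\R^m$ is $\widehat\lambda_i(P)$, where $P=\sum\zeta_al_a$. Suppose this is non--zero. Then $|\zeta_a|\le4\rho$ for all $a$, so $|P|\le\vartheta/8$ on the first block. Markov's inequality for polynomials gives $|P|\le\vartheta/4$ on the real interval $[1,L]$. Also $h:=\max_{[L,2L]}|P|>\rho$.

There is an interval in $[L,2L]$, of length at least $L/(5m^2)$, on which $\rho/2\le|P|\le\vartheta$. If $h\le\vartheta$, this follows from Markov's inequality on $[L,2L]$, near a point of maximum. If $h>\vartheta$, let $s>L$ be the first point where $|P|=\vartheta$. Markov's inequality on $[1,s]$ gives $|P|\ge\vartheta/2$ on an interval of the required length ending at $s$. That interval cannot meet $[1,L]$.

This interval contains at least $m^5/6$ indices of the second block with $w_j\ne0$. For each of them,
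\[
|\E e^{\mathrm iP(j)w_jx_j}|=|\cos(w_jP(j)/2)|\le e^{-\rho^2/32}.
\]
So the Fourier transform of $\pi\lambda_i$ is bounded by $e^{-cm^3}$, and it is supported in a cube of volume at most $1$. Thus $\pi\lambda_i$ has a density bounded by $e^{-cm^3}$. Splitting at the cube $[-L^{3m},L^{3m}]^m$,
\[
\|\pi\lambda_i\|\le(2L^{3m})^me^{-cm^3}+C^m(2L)^mL^{-3m}\le2L^{-m}.
\]
This proves \eqref{eq:local}.

\smallskip\noindent{\bf Step 2: Propagation.}
Let $\nu_{-1}=\nu'_{-1}$ be a product of Fej\'er probability densities on the nodes of block $-1$, each with Fourier transform supported in $[-\rho,\rho]$. Define
\[
\nu_{i+1}=\nu_i*\mu_{i+1}*\gamma_i,\qquad
\nu'_{i+1}=\nu'_i*\mu_{i+1}*\gamma_i*\kappa_{i+1}.
\]
Since $\nu'_i=\nu'_i*\widetilde\kappa_i$, we have
\[
\nu_{i+1}-\nu'_{i+1}=(\nu_i-\nu'_i)*\mu_{i+1}*\gamma_i+\nu'_i*\lambda_i*\gamma_i .
\]
The numbers $\epsilon_i=\|\nu_i-\nu'_i\|$ thus satisfy $\epsilon_{i+1}\le\epsilon_i+3L^{-m}(1+\epsilon_i)$. Stop one block after the block containing $N$, and call the last probability measure $\nu$. Throughout, $\epsilon_i\le n^{-11}$.

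The marginal of $\nu$ on $\{1,\dots,N\}$ is the law of $X$, with $V=\sum_iV^{(i)}$ and $|V_j|\le2L^{5m}=2m^{45m}$.

\smallskip\noindent{\bf Step 3: Translations.}
Let $j\in\{1,\dots,N\}$ lie in block $i$. Then $\nu$ is the convolution of $\nu_i*\gamma_i$ with a probability measure. Up to an error of $n^{-10}$, we may replace $\nu_i$ by $\nu'_i$ and, by \eqref{eq:proj}, the translation $te_j$ by $\pi(te_j)$. The latter moves each of the $m$ nodes by at most $|t|$.

In the coordinate of each node, $\nu'_i$ is unchanged by convolution with the function whose Fourier transform is $\chi(\cdot/(2\rho))$. The derivative of this function has $L^1$ norm $O(\rho)$. So the translation changes $\nu'_i$ by at most $Cm\rho|t|\le C|t|$ in norm. This proves \eqref{eq:TV}.\hfill$\Box$

\section{Proof of Lemma \ref{lem:LO}}\label{app:LO}

Let $\Sigma=\{\varphi\in\Phi:\Lambda U(\varphi)\text{ is critical}\}$. We record two properties of this set.

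First, $\Sigma$ meets each vertical line at most once. Indeed, let $\varphi\in\Sigma$, and write $\Lambda U(\varphi)=R^2YD$ with $Y\in\Gamma_1$. Then $\Lambda U(\varphi+cz^{-1})=R^2YU(cz)D$. By \eqref{eq:sing}, this is singular only when $-c$ is the coefficient of $z$ in $Y_{12}$.

Second, $\Sigma$ is the difference of two algebraic sets defined by polynomials of degree at most $4$. Indeed, $\Lambda U(\varphi)$ is singular exactly when some non--zero $(v_1,v_2)$ in the finite--dimensional space $\Lambda\cap(z\cO\times z^{-3}\cO)$ satisfies $v_2+\varphi v_1\in z\cO$. These are four linear equations whose coefficients are affine in $\varphi$. The same argument applies to $\Lambda U(\varphi)D^{-1}=\Lambda D^{-1}U(z^2\varphi)$.

Let $X=\sum\epsilon_i\psi_i$ with $\epsilon$ uniform. We show that $\Prob(X\in V)\to0$, uniformly over constructible sets $V\subset\Phi$ of any fixed complexity which meet each vertical line at most once. The argument is by decoupling, as in \cite{CTV}; see \cite{FKS} for related geometric estimates.

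We use induction on $\dim V$, starting from the empty set. By decomposing $V$ into a bounded number of pieces of bounded complexity, we may assume it is irreducible and locally closed. The translations preserving its closure form a linear subspace $\mathcal H$. This subspace does not contain $z^{-1}$, since otherwise $V$ would meet a vertical line in infinitely many points.

Write $X=X'+X''$, dividing the groups as evenly as possible, and let $X'_1,X'_2$ be independent copies of $X'$. By the Cauchy--Schwarz inequality,
\[
\Prob(X\in V)^2\le\Prob\big(X''\in(V-X'_1)\cap(V-X'_2)\big).
\]
If $X'_1-X'_2\notin\mathcal H$, the intersection has smaller dimension and bounded complexity, and the induction hypothesis applies.

It remains to bound $\Prob(X'_1-X'_2\in\mathcal H)$. Take a linear functional which vanishes on $\mathcal H$ but not on $z^{-1}$. It is non--zero on at least one vector of each group. By Erd\H os' inequality \cite{Erd}, a uniform random subset sum of $k$ non--zero complex numbers takes any given value with probability $O(k^{-1/2})$. Hence $\Prob(X'_1-X'_2\in\mathcal H)=O(r^{-1/2})$.\hfill$\Box$

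\end{document}
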